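# On the Number of Samples Needed to Recover a Generic Template in Dynamic Time Warping Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time series are averaged under dynamic time warping (DTW) in order to recover a common template from noisy, warped copies. This article determines how many copies any method needs when the distribution of the warps is unknown. We consider almost every real-valued template of known length $m\ge3$, copies of length $n\ge m^3$, and Gaussian noise of known level $\sigma\ge1$. For sufficiently small $\varepsilon$, depending on $\sigma$, accuracy $\varepsilon$ takes $\Theta(\sigma^{2\lfloor\log_2m\rfloor+2}/\varepsilon^2)$ copies. A fixed small accuracy takes $\Theta(\sigma^{2\lfloor\log_2m\rfloor})$ copies, provided that $n\ge m^4$ and $m$ avoids a set of density zero. The constants depend on the template and on $n$. The DTW sample mean itself is inconsistent at high noise.

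**Contents.** 1 Introduction · 2 Recovery of a Template via Moments · 3 Conclusion · A Theory of Placements

## 1 Introduction

Repeated recordings of a heartbeat, a gesture, or a spoken word differ in speed and are corrupted by noise. Time series averaging tries to remove both kinds of variation and to expose the template that the recordings share.

The usual approach minimizes the Fréchet function
$$F(z)=\frac1N\sum_{i=1}^N\delta^2\big(z,y^{(i)}\big)\tag{1}$$
of a sample $y^{(1)},\dots,y^{(N)}$, where $\delta$ is the DTW-distance [14]. Jain and Schultz [10] gave conditions under which a minimizer exists. Later work studied its exact computation, hardness, and approximation [3, 4, 5].

Jain and Schultz viewed existence as the beginning of a statistical theory of DTW spaces, and proposed consistency for a population mean as the next question. If the data are noisy copies of a template, the quantity to be estimated is the template itself. Diehl, Ebrahimi-Fard, and Tapia [7, Example 1.2] posed this recovery problem. They expected alignment to fail at high noise, proposed to average warping invariants instead, and deferred the averaging and inversion steps to future work. The literature leaves three gaps:

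1. Consistency results for alignment, such as [11, 15], exclude pointwise noise or refine the time grid. They do not cover a growing number of noisy recordings on a fixed grid.
2. The cost of recovery is understood when the unknown transformations are cyclic shifts. A generic signal then needs order $\sigma^6$ copies, and this exponent does not grow with its length [2, 13]. Discrete warps do not form a group, and we know of no counterpart for them.
3. It is unclear whether invariants are the right statistics. A lower bound for all methods must also cover statistics that depend on the warps.

This article addresses these gaps for generic real-valued templates of known length $m\ge3$, Gaussian noise of known level $\sigma\ge1$, and an unknown distribution of warps. The main result is the Recovery Theorem. For copies of length $n\ge m^3$, it shows that the optimal error as $N\to\infty$ has the exact order
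$$\frac{\sigma^{\kappa}}{\sqrt N},\qquad \kappa=\lfloor\log_2m\rfloor+1,$$
with constants that depend on the template and on $n$. Thus the exponent is the number of binary digits of $m$. A second theorem shows that the exponent drops by exactly one if only a fixed small accuracy is required, provided that $n\ge m^4$ and $m$ is not too close to a power of two.

These results have three consequences. A generic template can be recovered at every noise level without aligning the copies, whereas sample means miss it at high noise. Time warping is harder than cyclic shifting, because every doubling of $m$ costs another factor $\sigma^2$. Finally, for large $m$, the invariants of [7] need a higher degree than the optimal estimator does.

The comparison of Gaussian mixtures through their moments is taken from work on cyclic shifts [2, 13], where non-invariant moments are also known to be useful [1]. The iterated sums are those of [7, 8]. The new part is to determine which moments carry information when the warps are unknown.

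Section 2 presents the model and the results, and Section 3 lists open problems. The appendix contains the proofs.

## 2 Recovery of a Template via Moments

We first define the model and show that sample means are biased. We then state the Recovery Theorem and its counterpart for fixed accuracy.

**Notations.** Let $[n]=\{1,\dots,n\}$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. We write $\mathcal T_n=\mathbb R^n$ for the time series of length $n$ and $\mathcal T=\bigcup_{n\geq1}\mathcal T_n$. The increments of $x\in\mathcal T_n$ are $\Delta x=(x_2-x_1,\dots,x_n-x_{n-1})$.

### 2.1 Warps and Expansions

A *warping path* for $x\in\mathcal T_m$ and $y\in\mathcal T_n$ leads from $(1,1)$ to $(m,n)$ by steps $(1,0)$, $(0,1)$, and $(1,1)$. The squared *DTW-distance* $\delta^2(x,y)$ is the smallest sum of the terms $(x_i-y_j)^2$ along such a path.

**Definition 2.1.** Let $n\ge m$. A *warp* is a non-decreasing surjection $\phi:[n]\to[m]$. It maps $\theta\in\mathcal T_m$ to the *expansion* $\theta\circ\phi=(\theta_{\phi(1)},\dots,\theta_{\phi(n)})$. A *warp law* is a probability distribution on the set $\Phi$ of all warps.

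If $\theta$ has no zero increment, its expansions are exactly the time series $x\in\mathcal T_n$ with $\delta(x,\theta)=0$.

### 2.2 The Template Model

A *noisy copy* of a template $\theta\in\mathcal T_m$ under the warp law $\mu$ is
$$Y=\theta\circ\phi+\sigma\xi,$$
where $\phi\sim\mu$ and $\xi$ is an independent standard Gaussian vector in $\mathbb R^n$. An *estimator* maps $N$ independent noisy copies to a time series of any length. It may use $m$, $n$, and $\sigma$, but not $\mu$.

**Definition 2.2.** A template is *generic* if its increments are algebraically independent over $\mathbb Q$.

Lebesgue-almost every template is generic. A constant estimator recovers any single template, so we measure difficulty on a neighborhood.

**Definition 2.3.** Let $\mathcal B\subset\mathcal T_m$ be a closed ball of positive radius. The *sample complexity* $N^*(\varepsilon,\sigma)$ on $\mathcal B$ is the least $N$ for which some estimator $\hat\theta$ satisfies
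$$\Pr\big(\delta(\hat\theta,\theta')\le\varepsilon\big)\ge0.9$$
for every true template $\theta'\in\mathcal B$ and every warp law.

### 2.3 Bias of Restricted and Unrestricted Sample Means

An *unrestricted sample mean* minimizes (1) over $\mathcal T$. A *restricted sample mean* minimizes it over $\mathcal T_m$. Neither recovers the template at high noise.

**Proposition 2.4.** *Let $n>m\ge2$, $\theta\in\mathcal T_m$, and $\sigma>16n^2\|\theta\|_\infty$. For every warp law, almost surely for all large $N$, every restricted or unrestricted sample mean $z$ satisfies $\delta(z,\theta)\ge\sigma/(16n^2)$.*

This is the DTW analogue of the template bias that Devilliers et al. [6] found for group actions.

### 2.4 The Recovery Theorem

Let $\Gamma_k(\theta,\mu)$ be the vector of all moments $\sum_\phi\mu(\phi)(\theta\circ\phi)^\beta$ of degree $0\le|\beta|\le k$, in multi-index notation. Its entry at $\beta$ has the unbiased estimate
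$$\prod_{t=1}^n\sigma^{\beta_t}\mathrm{He}_{\beta_t}(Y_t/\sigma),$$
where $\mathrm{He}_j$ are the probabilists' Hermite polynomials. Let $\hat\Gamma_k$ be the average of these estimates over the sample.

**Definition 2.5.** Let $k\ge2$. The *moment estimator of degree $k$* returns the first component of a pair $(\vartheta,\nu)$ that minimizes $\|\Gamma_k(\vartheta,\nu)-\hat\Gamma_k\|$ over all $\vartheta\in\mathcal T_m$ and all warp laws $\nu$.

A minimizer exists, because $\vartheta_1$ and $\|\Delta\vartheta\|^2$ are linear functions of $\Gamma_2(\vartheta,\nu)$. Ties are broken measurably. The estimator does not use the ball $\mathcal B$.

**Theorem 2.6 (Recovery Theorem).** *Let $m\ge3$, $n\ge m^3$, and $\kappa=\lfloor\log_2m\rfloor+1$. Let $\mathcal B$ be a sufficiently small ball centered at a generic $\theta\in\mathcal T_m$. There are $c,C>0$, depending only on $\mathcal B$ and $n$, such that*
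$$c\,\frac{\sigma^{2\kappa}}{\varepsilon^2}\le N^*(\varepsilon,\sigma)\le C\,\frac{\sigma^{2\kappa}}{\varepsilon^2}$$
*for all $\sigma\ge1$ and $0<\varepsilon\le c\sigma^{1-\kappa}$. The moment estimator of degree $\kappa$ attains the upper bound, and does so for every $n\ge m$ and $0<\varepsilon\le1$.*

We add four observations.

1. The iterated sums of degree at most $k$ form a space of dimension $2^k$. While an expansion unfolds, its running iterated sums visit $m$ points. If $m<2^k$, these points satisfy a linear equation that reveals information about the template. If $m\ge2^k$, they span the whole space. The main work in the lower bound is to show that other statistics of degree $k$ cannot make up for this loss.

2. The iterated sums of the *complete* time series determine a generic template only if their degree is at least $\log_2m+\log_2\log_2m-O(1)$, by Lemma A.2. This exceeds $\kappa$ for large $m$.

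3. Shorter copies still force a logarithmic exponent. If $3\le q\le m$ and $n-m\ge q^3$, we can apply the lower bound construction to the first $q$ elements and append the others unchanged. This gives the lower bound with $\lfloor\log_2q\rfloor+1$ in place of $\kappa$. For $n\ge2m$ and $m\ge27$, the choice $q=\lfloor m^{1/3}\rfloor$ makes this number larger than $\frac13\log_2m$.

4. An invertible linear change of coordinates preserves degrees of moments. The bounds therefore extend to Gaussian noise with covariance $\sigma^2\Sigma$, for any known non-singular $\Sigma$. This includes Gaussian random walks.

### 2.5 Recovery to a Fixed Accuracy

In Theorem 2.6, the accuracy shrinks as the noise grows. We now keep it fixed.

A *composition* is a finite sequence of positive integers, and its *weight* is their sum. A non-empty composition is *Lyndon* if it is lexicographically smaller than all its non-trivial rotations. Let $\lambda_k$ count the Lyndon compositions of weight at most $k$. The first values are $1,2,4,7,13,22$. There are at most $2^j/j$ of weight $j$, so $\lambda_k=O(2^k/k)$.

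**Theorem 2.7.** *Let $k\ge2$ and $n\ge m\ge3$. Let $\mathcal B$ be a sufficiently small ball centered at a generic $\theta\in\mathcal T_m$.*

1. *If $m\le2^{k+1}-2k+1$, then for every $\varepsilon>0$ there is $C_\varepsilon$ such that $N^*(\varepsilon,\sigma)\le C_\varepsilon\sigma^{2k}$ for all $\sigma\ge1$.*
2. *If $m\ge2^k+\lambda_{k-1}$ and $n\ge m^4$, then there is $c>0$ such that $N^*(\varepsilon,\sigma)\ge c\,\sigma^{2k}/\varepsilon^2$ for all $\sigma\ge1$ and $0<\varepsilon\le c$.*

*The constants may depend on $\mathcal B$ and $n$.*

Among the $2^k$ lengths with $\lfloor\log_2m\rfloor=k$, at most $\lambda_{k-1}+2k-2$ violate one of the two conditions on $m$. This gives the following consequence.

**Corollary 2.8.** *Let $m$ lie outside a fixed set of density zero, let $n\ge m^4$, and let $\mathcal B$ be as above. For every sufficiently small fixed $\varepsilon>0$,*
$$N^*(\varepsilon,\sigma)=\Theta\big(\sigma^{2\lfloor\log_2m\rfloor}\big)\qquad(\sigma\to\infty).$$

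**Example 2.9.** Let $77\le m\le117$ and $n\ge m^4$. For a generic template, a fixed small accuracy takes order $\sigma^{12}$ copies. An accuracy $\varepsilon\le c\sigma^{-6}$ takes order $\sigma^{14}/\varepsilon^2$ copies.

## 3 Conclusion

For generic templates of known length, sufficiently long copies, and Gaussian noise, the binary length of $m$ determines how the sample complexity depends on the noise. Moment estimators attain this dependence, while sample means are inconsistent at high noise.

Several questions remain open. We do not bound the constants in terms of $m$ and $n$, and we give no efficient algorithm for the moment estimator. The exact exponents are undetermined for short copies and for non-generic templates. At fixed accuracy, they are also undetermined for lengths near a power of two.

## A Theory of Placements

On the level of increments, a warp inserts zeros. We first prove an interpolation lemma for iterated sums. We then show which moments determine a template, which yields the upper bounds. For the lower bounds, we construct signed combinations of warps that imitate another template. Finally, we translate these algebraic results into sample sizes.

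### A.1 Words and Iterated Sums

A *word* is a finite, possibly empty, sequence $a=(a_1,\dots,a_p)$ of real *letters*. Its length is $|a|=p$. We write $a_{\le i}$, $a_{>i}$, and $a_{(i,j]}$ for its prefixes, suffixes, and segments. Juxtaposition denotes concatenation, and $0_t$ consists of $t$ zeros.

A word is *generic* if its letters are algebraically independent over $\mathbb Q$. Segments and reversals of generic words are generic. A matrix whose entries are rational-coefficient polynomials in the letters attains its maximal rank at every generic word.

A *placement* of $a$ in $t$ slots writes the letters, in order, into $p$ of the slots and fills the others with zeros. These placements form the set $\mathcal P_t(a)\subset\mathbb R^t$. A warp $\phi$ amounts to a choice of $m-1$ out of $n-1$ slots, and $\Delta(\theta\circ\phi)$ is the corresponding placement of $\Delta\theta$. Every expansion begins with $\theta_1$. For templates with the same first element, comparing moments of expansions up to degree $k$ is thus equivalent to comparing those of placements.

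For a composition $\alpha=(\alpha_1,\dots,\alpha_r)$ of weight $|\alpha|$, the *iterated sum* is
$$M_\alpha(x)=\sum_{t_1<\dots<t_r}x_{t_1}^{\alpha_1}\cdots x_{t_r}^{\alpha_r},\qquad M_\emptyset=1.$$
Let $\mathcal Q_k$ be the span of the $2^k$ iterated sums of weight at most $k$.

Let $\mathbb A_k$ be the real algebra of non-commutative polynomials in $e_1,e_2,\dots$, where $e_l$ has weight $l$ and terms of weight above $k$ are set to zero. Define
$$\gamma(\zeta)=1+\sum_{l=1}^k\zeta^le_l,\qquad S(x)=\gamma(x_1)\cdots\gamma(x_t)=\sum_{|\alpha|\le k}M_\alpha(x)\,e_\alpha,$$
where $e_\alpha=e_{\alpha_1}\cdots e_{\alpha_r}$. We identify $\mathcal Q_k$ with the dual of $\mathbb A_k$ through $Q(x)=\langle Q,S(x)\rangle$. The following facts are standard [7, 8, 12].

- **(S1)** $S(xy)=S(x)S(y)$, and $S$ equals $S(a)$ on $\mathcal P_t(a)$.
- **(S2)** $\mathcal Q_d\mathcal Q_{d'}\subseteq\mathcal Q_{d+d'}$. Hence the coefficient of $e_\alpha$ in $S(x)^{-1}=\sum_{j=0}^k(1-S(x))^j$ belongs to $\mathcal Q_{|\alpha|}$.
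- **(S3)** The $M_\alpha$ with $|\alpha|\le k$ are linearly independent polynomials in $t\ge k$ variables. The space $\mathcal Q_k$ is invariant under reversal of words.
- **(S4)** The algebra $\bigcup_k\mathcal Q_k$ is a polynomial algebra with one homogeneous generator of degree $|\alpha|$ for each Lyndon composition $\alpha$.

For $0\le r\le k$, let $\mathcal R_{k,r}$ be the span of the functions $M_\alpha(x)y^\beta$ of a word $x$ and a vector $y\in\mathbb R^r$, where all $\beta_l\ge1$ and $|\alpha|+|\beta|\le k$.

**Lemma A.1.** *Let $a$ be generic with $|a|\ge2^k-1$. If $R\in\mathcal R_{k,r}$ vanishes at $(a_{\le i};a_{(i,i+r]})$ for $0\le i<2^k-r$, then $R=0$. In particular, the vectors $S(a_{\le i})$ with $0\le i<2^k$ form a basis of $\mathbb A_k$.*

*Proof.* Concatenating $\alpha$ and $\beta$ gives a composition with at least $r$ parts. The $r$ compositions consisting of fewer than $r$ ones do not occur. Hence $D=\dim\mathcal R_{k,r}\le2^k-r$.

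Regard $a_1,a_2,\dots$ as infinitely many indeterminates, and work over their field of rational functions. Let $v_i$ be the vector of values of the $D$ basis functions at $(a_{\le i};a_{(i,i+r]})$. It suffices to show that $v_0,\dots,v_{D-1}$ are independent.

By (S1), we obtain $v_{i+1}$ from $v_i$ by substituting $a_l\mapsto a_{l+1}$ for all $l$ and then applying a matrix that depends only on $a_1$. Suppose that $v_j\in\operatorname{span}(v_0,\dots,v_{j-1})$ for some $j<D$. Then $v_{j+1}\in\operatorname{span}(v_1,\dots,v_j)$. By repetition, every $v_i$ lies in $\operatorname{span}(v_0,\dots,v_{j-1})$.

Put $q=j+r$. Some non-zero $R$ with coefficients in $\mathbb Q(a_1,\dots,a_q)$ annihilates $v_0,\dots,v_{j-1}$, and therefore annihilates $v_{q+k}$. This means that $R(a_{\le q}x;y)=0$, where $x$ and $y$ consist of $k$ and $r$ new indeterminates. By (S3) and the invertibility of $S(a_{\le q})$, we get $R=0$, a contradiction. The last assertion is the case $r=0$. ∎

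**Lemma A.2.** *Let $a$ be generic with $|a|>\lambda_k$. There is a smooth curve $a(s)$ with $a(0)=a$, $\dot a(0)\ne0$, and $S(a(s))=S(a)$ in $\mathbb A_k$.*

*Proof.* By (S4), the map $S$ factors through $\lambda_k$ polynomials. Its rank is therefore less than $|a|$. The rank is maximal at $a$, hence constant near $a$. Apply the constant rank theorem. ∎

### A.2 Identification from Moments

The next lemma provides iterated sums that vanish along a known prefix and then read off the following letter. Its proof specializes letters so that the problem splits into two smaller ones, in the manner of the Horace method [9].

**Lemma A.3.** *Let $k\ge2$, and let $a$ be generic of length $j\le2^k-k-1$. Then*
$$S(a_{\le0}),\dots,S(a_{\le j}),\ S(a)e_1,\dots,S(a)e_k$$
*are linearly independent in $\mathbb A_k$.*

*Proof.* We may assume $j=2^k-k-1$. Indeed, a shorter word is a suffix of a generic word of this length, and left multiplication by an invertible element preserves independence.

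Put $h(\zeta)=\sum_{l=1}^k\zeta^{l-1}e_l$, so that $\gamma(\zeta)=1+\zeta h(\zeta)$ and $h(0)=e_1$. For a word $b$ and $s\ge0$, consider the list
$$E_s(b):\quad 1,e_1,\dots,e_1^s,\quad S(b_{\le i-1})h(b_i)\quad(1\le i\le|b|).$$
Let $E_s^+(b)$ be this list followed by $S(b)e_1,\dots,S(b)e_k$. If $b$ has no zero letter, replacing each $S(b_{\le i-1})h(b_i)$ by $S(b_{\le i})$ preserves the span. We must therefore show that $E_0^+(a)$ is a basis. To show that such a list is a basis for generic words, it suffices to exhibit one word for which it is. That word may contain zeros.

Define a linear surjection $\pi:\mathbb A_k\to\mathbb A_{k-1}$ by
$$\pi(1)=1,\qquad\pi(ue_1)=0,\qquad\pi(ue_l)=ue_{l-1}\quad(l\ge2).$$
Its kernel is $\mathbb A_{k-1}e_1$, and $\pi(uh(\zeta))=\zeta\,uh(\zeta)$.

*Step 1: For $0\le s\le k$ and generic $b$ of length $2^k-1-s$, the list $E_s(b)$ is a basis.* We prove this for all $k\ge0$ by induction. The case $s=0$ is Lemma A.1. For $s\ge1$, take a generic word $g$ of length $2^{k-1}-1$. Form $b$ by inserting a zero after each of its first $2^{k-1}-s$ letters. Then $E_s(b)$ contains the vectors $ue_1$ with
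$$u\in\{1,e_1,\dots,e_1^{s-1}\}\cup\{S(g_{\le i}):1\le i\le2^{k-1}-s\}.$$
By the case $(k-1,s-1)$, they form a basis of $\ker\pi$. The remaining vectors map to non-zero multiples of the members of $E_0(g)$, which is a basis of $\mathbb A_{k-1}$.

*Step 2: The list $E_0^+(a)$ is a basis.* For $k=2$, it is $1,\ e_1+a_1e_2,\ e_1+a_1e_1^2,\ e_2$. For $k\ge3$, take a generic $g$ of length $q=2^{k-1}-k\ge1$. Form $b$ by inserting a zero between any two consecutive letters. The list $E_k^+(b)$ contains the vectors $ue_1$ with
$$u\in\{1,e_1,\dots,e_1^{k-1}\}\cup\{S(g_{\le i}):1\le i\le q\}.$$
By Step 1, they form a basis of $\ker\pi$. The other vectors map to non-zero multiples of the members of $E_0^+(g)$, a basis of $\mathbb A_{k-1}$ by induction. Thus $E_k^+(b)$ is a basis.

Now prepend $k$ copies of $\zeta\ne0$ to $b$. The resulting word $b'$ has length $k+2q-1=2^k-k-1$. The first $k+1$ vectors of $E_0^+(b')$ have the same span as $1,h(\zeta),\dots,h(\zeta)^k$. After this replacement, the list converges to $E_k^+(b)$ as $\zeta\to0$. Hence it is a basis for small $\zeta$. ∎

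**Proposition A.4.** *Let $k\ge2$ and $p\le2(2^k-k)$. The following holds for all $a$ in a neighborhood of any generic word of length $p$. If random placements $X$ of $a$ and $X'$ of $b\in\mathbb R^p$ in $t$ slots have the same moments up to degree $k$, then $b=a$.*

*Proof.* Let $J=\min(p,2^k-k)$. We use only two properties of $a$. Its letters are non-zero and distinct. Moreover, the conclusion of Lemma A.3 holds for the prefixes of length less than $J$ of $a$ and of its reversal. Both are open conditions.

Delete the zero letters of $b$. We show by induction on $j\le J$ that $b$ begins with $a_{\le j}$. Suppose this holds for some $j<J$. Lemma A.3 gives $Q_1,Q_2\in\mathcal Q_k$ with
$$Q_l(a_{\le i})=0\quad(i\le j),\qquad Q_l(a_{\le j}\zeta)=\zeta^l.$$
Let $\tau$ be the first slot for which $X_{\le\tau}$ or $X'_{\le\tau}$ contains $j+1$ non-zero letters with positive probability. Call these two probabilities $q$ and $q'$. Almost surely, neither prefix contains $j+2$ non-zero letters. Equating the expectations of $Q_l(X_{\le\tau})$ and $Q_l(X'_{\le\tau})$ gives
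$$q\,a_{j+1}^l=q'\,b_{j+1}^l\qquad(l=1,2),$$
where the right side is read as zero if $q'=0$. One of $q,q'$ is positive, so both are. Dividing the two equations yields $b_{j+1}=a_{j+1}$.

By reversal, $b$ also ends with the last $p-J\le J$ letters of $a$. The two parts cannot overlap in $b$, because the letters of $a$ are distinct. Since $|b|\le p$, we get $b=a$. ∎

For a linear error bound, we need an infinitesimal version. Let $V(a)$ be the span of all $S(a_{\le i})$, and let $D_\eta$ denote differentiation with respect to $a$ in the direction $\eta$.

**Lemma A.5.** *Let $a$ be generic of length $p\le2^k-2$. If $D_\eta S(a_{\le i})\in V(a)$ for all $i$, then $\eta=0$.*

*Proof.* We first show that $e_k\notin V(a)$. Otherwise, write $e_k=\sum_{i\le j}c_iS(a_{\le i})$ with $c_j\ne0$. Choose $\zeta$ such that the concatenation $b=\zeta a$ is generic. Since $\gamma(\zeta)e_k=e_k$, we have
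$$e_k=\sum_{i\le j}c_iS(b_{\le i+1}).$$
Ranks are the same at all generic words, so $e_k$ also lies in the span of $S(b_{\le0}),\dots,S(b_{\le j})$. This contradicts the independence in Lemma A.1, because $j+1<2^k$.

Hence $S(b_{\le0}),\dots,S(b_{\le p}),e_k$ are independent for all $b$ in an open neighborhood $\Omega$ of $a$. The map $b\mapsto V(b)$ from $\Omega$ to a Grassmannian is smooth. We claim that its fibers are finite. Given $b\in\Omega$, choose $Q\in\mathcal Q_k$ that annihilates $V(b)$ and satisfies $\langle Q,e_k\rangle=1$. If $V(b')=V(b)$, then each $b'_{i+1}$ is a root of $\zeta\mapsto Q(b'_{\le i}\zeta)$. This polynomial is monic of degree $k$. So there are at most $k^p$ such words $b'$.

By the constant rank theorem, the differential of $V$ is injective somewhere in $\Omega$. Its kernel at $b$ is the kernel of
$$\eta\mapsto\big(D_\eta S(b_{\le i})\wedge S(b_{\le0})\wedge\dots\wedge S(b_{\le p})\big)_{0\le i\le p}.$$
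The entries of this linear map are integer polynomials in $b$. It is therefore injective at the generic word $a$. ∎

**Proposition A.6.** *Let $k\ge2$ and $m\le2^{k+1}-2k+1$. Let $\mathcal B$ be a sufficiently small ball centered at a generic $\theta\in\mathcal T_m$. Below, $\theta'\in\mathcal B$, $\vartheta\in\mathcal T_m$, and the warp laws $\mu,\nu$ are arbitrary.*

1. *For each $\varepsilon>0$, the distance $\|\Gamma_k(\vartheta,\nu)-\Gamma_k(\theta',\mu)\|$ is bounded away from zero on the set where $\|\vartheta-\theta'\|\ge\varepsilon$.*
2. *If $m<2^k$, this distance is at least $c\min(\|\vartheta-\theta'\|,1)$ for some $c>0$.*

*Proof.* Bounded moments of degree at most two force $\vartheta$ to be bounded. The first assertion thus follows from Proposition A.4 by compactness.

Suppose that the second assertion fails on every ball. Then there are $\theta^j\to\theta$, $\vartheta^j$, $\mu^j$, and $\nu^j$ whose moment distance is $o(\min(d_j,1))$, where $d_j=\|\vartheta^j-\theta^j\|>0$. The first assertion gives $d_j\to0$. Put $a=\Delta\theta$, $a^j=\Delta\theta^j$, and $b^j=\Delta\vartheta^j$. The first elements of the two templates differ by $o(d_j)$. Along a subsequence, we thus have
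$$(b^j-a^j)/d_j\to\eta\ne0,\qquad\nu^j\to\nu.$$

Let $q_i^j(t)$ be the probability under $\nu^j$ that exactly $i$ letters occupy the first $t$ slots, and let $q_i(t)$ be its limit. The expectation of $S$ on the first $t$ slots is a linear function of $\Gamma_k$. Under $(\theta^j,\mu^j)$, it lies in $V(a^j)$. If $\Pi_j$ is the orthogonal projection onto $V(a^j)^\perp$, then
$$\sum_iq_i^j(t)\,\Pi_j\big(S(b^j_{\le i})-S(a^j_{\le i})\big)=o(d_j).$$
The dimension of $V$ is constant near $a$, so $\Pi_j$ converges to the projection $\Pi$ onto $V(a)^\perp$. It follows that
$$\sum_iq_i(t)\,\Pi D_\eta S(a_{\le i})=0\qquad\text{for all }t.$$
At the first $t$ with $q_i(t)>0$, all $q_{i'}(t)$ with $i'>i$ vanish. Induction on $i$ gives $\Pi D_\eta S(a_{\le i})=0$ for all $i$. This contradicts Lemma A.5. ∎

### A.3 Sections

We turn to the lower bounds and use the following duality throughout. Consider a linear functional on the polynomials of degree at most $k$. If it annihilates every such polynomial that vanishes on a finite set, then it is integration against a signed measure on that set.

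The first tool places every prefix of a word so that the resulting moments depend only on its iterated sums.

**Definition A.7.** A *$k$-section* of $a$ on $G$ slots consists of signed measures $\rho_i$ of total mass one on $\mathcal P_G(a_{\le i})$, for $0\le i\le|a|$, with the following property. For every polynomial $f$ of degree $d\le k$, there is $\Lambda f\in\mathcal Q_d$ such that
$$\int f\,d\rho_i=(\Lambda f)(a_{\le i})\qquad\text{for all }i.$$

We take $\Lambda$ to be linear, by choosing it on monomials. The case $i=0$ gives $\langle\Lambda f,1\rangle=f(0)$. Padding with zeros extends a section to more slots.

A section of the reversal of $a$ gives a *right section* of $a$. It consists of measures $\rho_i'$ on $\mathcal P_G(a_{>i})$ and a map $\Lambda'$ with $\int f\,d\rho'_i=(\Lambda'f)(a_{>i})$ and $\langle\Lambda'f,1\rangle=f(0)$.

Let $\mathcal J_k(a)$ be the span of the polynomials
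$$f(y)\big(Q(y)-Q(a)\big),\qquad Q\in\mathcal Q_d,\quad\deg f\le k-d.$$
They vanish at every $y$ with $S(y)=S(a)$ in $\mathbb A_k$. The next lemma shows that, away from the two ends, placements satisfy no other equations of degree at most $k$.

**Lemma A.8.** *Let $k\ge1$, and let $a$ be generic with $2^k-1\le|a|\le W$. Suppose that $a$ and its reversal have $(k-1)$-sections on $G$ slots. If a polynomial $P$ of degree at most $k$ vanishes on $\mathcal P_{G+W+G}(a)$, then $P(0_G,y,0_G)\in\mathcal J_k(a)$.*

*Proof.* Split the variables into blocks $x^L,y,x^R$ of lengths $G,W,G$. Expand $P$ into monomials as
$$P=P(x^L,0,x^R)+\sum f^L(x^L)\,f(y)\,f^R(x^R),$$
where every $f$ is non-constant. Then $f^L$ and $f^R$ have degree at most $k-1$. For a word $x$, define
$$\tilde P(x;y)=\sum(\Lambda f^L)(x)\;f(y)\;\big\langle\Lambda'f^R,\,S(y)^{-1}S(x)^{-1}S(a)\big\rangle.$$
By (S2), this is a combination of terms $M_\alpha(x)y^\beta$ with $\beta\ne0$ and $|\alpha|+|\beta|\le k$. Grouping by the support of $\beta$ gives
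$$\tilde P(x;y)=\sum_{I\subseteq[W],\ 1\le|I|\le k}R_I(x;y_I),\qquad R_I\in\mathcal R_{k,|I|},$$
where $y_I$ lists its variables in increasing order.

Let $y$ be a placement of $a_{(i,i+r]}$. Then $S(y)^{-1}S(a_{\le i})^{-1}S(a)=S(a_{>i+r})$. Integrating $P(\cdot,y,\cdot)$ against $\rho_i\otimes\rho'_{i+r}$ gives zero, and hence
$$\tilde P(a_{\le i};y)=-\int P(x^L,0,x^R)\,d(\rho_i\otimes\rho'_{i+r}).\tag{2}$$
The right side does not depend on which slots $y$ occupies.

We claim that $R_I$ depends only on $r=|I|$, and use induction on $r$. Compare (2) for placements supported on two sets $I$ and $I'$ of size $r$. The contributions of their proper subsets agree by induction. Thus $R_I-R_{I'}$ vanishes at every point $(a_{\le i};a_{(i,i+r]})$. It is zero by Lemma A.1. The claim implies that $\tilde P(\emptyset;y)$ belongs to $\mathcal Q_k$, so it is constant modulo $\mathcal J_k(a)$.

At $x=\emptyset$, the first factor in each summand of $\tilde P$ equals $f^L(0)$. The last factor belongs to $\mathcal Q_{\deg f^R}$ as a function of $y$, and takes the value $f^R(0)$ at the word $a$. Therefore
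$$\tilde P(\emptyset;y)\equiv P(0,y,0)-P(0,0,0)\pmod{\mathcal J_k(a)}.$$
So $P(0,y,0)$ is constant modulo $\mathcal J_k(a)$. Evaluation at a placement of $a$ in $W$ slots shows that the constant is zero. ∎

Conversely, Lemma A.8 produces sections of the next degree.

**Proposition A.9.** *Let $k\ge0$ and $p\ge1$. Every generic word $a$ with $2^k-1\le|a|\le p$ has a $k$-section on $3^kp$ slots.*

*Proof.* For $k=0$, choose any placement of each prefix. Let $k\ge1$ and $G=3^{k-1}p$. By induction, $a$ has a $(k-1)$-section $(\rho_i)$ on $G$ slots.

For a polynomial $f$ on $\mathbb R^G$ of degree at most $k$, Lemma A.1 gives a unique $\Lambda f\in\mathcal Q_k$ with
$$(\Lambda f)(a_{\le i})=\int f\,d\rho_i\qquad(0\le i<2^k).$$
Uniqueness and the section property give $\Lambda f\in\mathcal Q_{\deg f}$ and $\Lambda1=1$. Moreover,
$$\Lambda(fQ)=Q\,\Lambda f\qquad(Q\in\mathcal Q_d,\ \deg f\le k-d).\tag{3}$$
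Indeed, both sides lie in $\mathcal Q_k$, and they agree at the $2^k$ interpolation points by (S1).

For a polynomial $P$ on $\mathbb R^{3G}$ of degree at most $k$, put
$$L_i(P)=\big(\Lambda P(0_G,\cdot,0_G)\big)(a_{\le i}).$$
It remains to represent each $L_i$ by a signed measure on $\mathcal P_{3G}(a_{\le i})$. For $i<2^k$, pad $\rho_i$ with zeros on both sides. For $i\ge2^k$, the induction hypothesis lets us apply Lemma A.8 to $a_{\le i}$ with $W=G$. If $P$ vanishes on $\mathcal P_{3G}(a_{\le i})$, then $P(0,\cdot,0)\in\mathcal J_k(a_{\le i})$, and (3) gives $L_i(P)=0$. Duality provides the measure. ∎

**Corollary A.10.** *Let $k\ge1$, let $a$ be generic of length $p\ge2^k-1$, and let $t\ge3^kp$. There is a choice of $p$ out of $t$ slots with the following property. If $a'\in\mathbb R^p$ and $S(a')=S(a)$ in $\mathbb A_k$, then the placement of $a'$ in these slots has the same moments up to degree $k$ as a signed measure on $\mathcal P_t(a)$.*

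*Proof.* Put $G=3^{k-1}p$ and $W=t-2G\ge p$. Choose the slots in the middle block. Apply Proposition A.9, Lemma A.8, and duality. ∎

### A.4 Slow Placements

The signed measure in Corollary A.10 may charge other warps than the chosen one. To match moments exactly with probability measures, we need a family of warps that is closed under such corrections. We obtain it by limiting the number of letters near the two ends.

In this section, fix $K\ge1$ and a generic word $a=uwv$ of length $p$, where $|u|=|v|=2^K-1$ and $w$ is non-empty. Put
$$G=3^Kp,\qquad T_0=0,\qquad T_j=T_{j-1}+(j+1)G.$$
A *partial placement* of a word is a placement of one of its prefixes.

**Lemma A.11.** *Let $0\le j\le K$ and $t\ge G$, and let $b$ be generic of length $2^j-1$. If a polynomial $P$ of degree at most $j$ vanishes on all partial placements of $b$ in $t$ slots, then $P(0_G,y)=0$ for all $y$.*

*Proof.* The case $j=0$ is clear. For $j\ge1$, the polynomial $P(x,y)-P(x,0)$ has degree at most $j-1$ in $x\in\mathbb R^G$. Apply the map $\Lambda$ of a $(j-1)$-section of $b$ to these variables. The result has the form $\sum_{I\ne\emptyset}R_I(x;y_I)$ with $R_I\in\mathcal R_{j,|I|}$. It vanishes whenever $x=b_{\le i}$ and $y$ is a placement of $b_{(i,i+r]}$. Induction on $|I|$ and Lemma A.1 give $R_I=0$ for all $I$. Setting $x=\emptyset$ yields $P(0,y)=P(0,0)=0$. ∎

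For $t\ge T_j$, a partial placement of $a$ in $t$ slots is *$j$-slow* if it satisfies two conditions. It contains at most $2^j-1$ letters. For each $i\le j$, its first $T_i$ slots contain at most $2^i-1$ letters. Let $\mathcal L_j(t)$ be the set of these partial placements.

**Lemma A.12.** *Let $0\le j\le K$ and $t\ge T_j$. A polynomial $P$ of degree at most $j$ that vanishes on $\mathcal L_j(t)$ also vanishes on $\mathcal L_j(T_j)\times\mathbb R^{t-T_j}$.*

*Proof.* We use induction on $j$, the case $j=0$ being clear. The polynomial $P(x_{\le T_j},0)$ vanishes on both sets. After subtracting it, we may assume that every monomial of $P$ involves a slot after $T_j$.

Put $T'=T_{j-1}+G$. Every partial placement of $a_{\le2^j-1}$ that leaves the first $T_{j-1}$ slots empty is $j$-slow. Lemma A.11 gives $P(0_{T'},\cdot)=0$. Thus every monomial also involves one of the first $T'$ slots.

Divide $(T',T_j]$ into $j$ blocks of $G$ slots, and let $(\tau,\tau+G]$ be one of them. By the two properties just shown, $P$ has degree at most $j-1$ in the first $\tau$ variables, and also in the remaining variables.

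Let $x\in\mathcal L_{j-1}(\tau)$. Appending any partial placement of the next $2^{j-1}-1$ letters of $a$ gives an element of $\mathcal L_j(t)$. Lemma A.11 in degree $j-1$ yields
$$P(x,0_G,y)=0\qquad\text{for all }y.$$
For fixed $y$, the induction hypothesis extends this identity to all $x\in\mathcal L_{j-1}(T_{j-1})\times\mathbb R^{\tau-T_{j-1}}$.

Now fix $x^\circ\in\mathcal L_{j-1}(T_{j-1})$. The polynomial $P(x^\circ,\cdot)$ vanishes when any one of the $j$ blocks is set to zero. It also vanishes when all slots after $T_j$ are set to zero. Each of its monomials would therefore have degree at least $j+1$, so it is the zero polynomial. Every element of $\mathcal L_j(T_j)$ begins with such an $x^\circ$. ∎

Let $t\ge2T_K+(p+1)G$. A choice of $p$ out of $t$ slots is *admissible* if

1. for each $j\le K$, the first $T_j$ and the last $T_j$ slots each contain at most $2^j-1$ chosen slots;
2. the slots assigned to $w$ lie in an interval of $G$ slots.

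Admissible choices exist. For example, take the $p$ slots that follow slot $T_K$.

**Proposition A.13.** *Let $|w'|=|w|$ and $S(w')=S(w)$ in $\mathbb A_K$. A polynomial $P$ of degree at most $K$ that vanishes on all admissible placements of $uwv$ also vanishes on all admissible placements of $uw'v$.*

*Proof.* Fix an admissible placement of $a'=uw'v$. The interval $(T_K,t-T_K]$ contains $p+1$ disjoint blocks of $G$ slots. One of them, say $(\tau,\tau+G]$, contains no chosen slot. By the second condition, this block cannot separate two letters of $w'$. By reversal symmetry, we may assume that it lies after $w'$.

The placement then has the form $(y,0_G,z)$, where $y$ places $a'_{\le q}$ and $z$ places $a_{>q}$ for some $q\ge|uw|$. In particular, $S(y)=S(a_{\le q})$.

By Proposition A.9, the word $a_{\le q}$ has a right $K$-section $(\rho_i')$ on $G$ slots. Expand $P(x,x',z)=\sum f(x)f'(x')$ into monomials, with $x\in\mathbb R^\tau$ and $x'\in\mathbb R^G$. Define
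$$\bar P(x)=\sum f(x)\,\big\langle\Lambda'f',\,S(x)^{-1}S(a_{\le q})\big\rangle.$$
By (S2), this polynomial has degree at most $K$.

Let $x\in\mathcal L_K(\tau)$ contain $i\le|u|$ letters. Then $\bar P(x)=\int P(x,x',z)\,d\rho_i'(x')$. Every $(x,x',z)$ in this integral is an admissible placement of $a$. Indeed, $x$ is $K$-slow, the last $T_K$ slots belong to $z$, and $w$ lies within the block. Hence $\bar P$ vanishes on $\mathcal L_K(\tau)$.

The first $T_K$ slots of $y$ contain only letters of $u$ and form an element of $\mathcal L_K(T_K)$. Lemma A.12 gives $\bar P(y)=0$. Since $S(y)^{-1}S(a_{\le q})=1$, we have $\bar P(y)=P(y,0_G,z)$. ∎

### A.5 Proofs of Results from Section 2

The lower bounds use Le Cam's two-point method and the standard moment expansion for Gaussian mixtures, as in [2]. We include the version we need.

**Lemma A.14.** *Let $\mathcal B$ be centered at a generic $\theta$. Let $\theta(s)$ be a smooth curve with $\theta(0)=\theta$ and $\dot\theta(0)\ne0$. For small $s>0$, let $\mu_s,\mu_s'$ be warp laws with $\|\mu_s-\mu_s'\|=O(s)$, and put*
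$$D(s)=\|\Gamma_K(\theta(s),\mu_s)-\Gamma_K(\theta,\mu_s')\|.$$
*There are $A,c>0$ such that, for $\sigma\ge1$, $0<\varepsilon\le c$, and $s=A\varepsilon$,*
$$N^*(\varepsilon,\sigma)\ge\frac{c}{D(s)^2\sigma^{-2}+s^2\sigma^{-2K-2}}.$$

*Proof.* Choose $A$ large and then $c$ small. We may then assume that $\theta(s)\in\mathcal B$, that $\|\theta(s)-\theta\|_\infty>2\varepsilon$, and that all increments of both templates exceed $4\varepsilon$ in absolute value.

No $z\in\mathcal T$ is within DTW-distance $\varepsilon$ of both templates. Otherwise, aligned elements would differ by at most $\varepsilon$ on both optimal paths. Each $z_t$ would be aligned with just one element of each template. Each path would advance in its template exactly when $|z_{t+1}-z_t|>2\varepsilon$. The paths would thus coincide, giving $\|\theta(s)-\theta\|_\infty\le2\varepsilon$. Consequently, an estimator as in Definition 2.3 distinguishes $(\theta(s),\mu_s)$ from $(\theta,\mu_s')$ with both error probabilities at most $0.1$.

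Let $X$ and $X'$ be the two random expansions, both translated by the mean of the second. Their norms are at most some $R\ge1$ that is independent of $s$. The tensors $\Xi_j=\mathbb EX^{\otimes j}-\mathbb EX'^{\otimes j}$ satisfy
$$\|\Xi_j\|\le CD(s)\quad(j\le K),\qquad\|\Xi_j\|\le Cs(2R)^j\quad(j\ge1).$$
Relative to the law of $\sigma\xi$, the vector $X+\sigma\xi$ has density
$$f(y)=\mathbb E\exp\Big(\frac{\langle y,X\rangle}{\sigma^2}-\frac{\|X\|^2}{2\sigma^2}\Big).$$
Define $f'$ likewise. Since $\mathbb EX'=0$, Jensen's inequality gives $f'\ge e^{-R^2/2}$. For fixed vectors $x$ and $x'$, the product of the two exponentials has Gaussian expectation $\exp(\langle x,x'\rangle/\sigma^2)$. Expanding this exponential bounds the $\chi^2$-divergence of the two models:
$$\chi^2\le e^{R^2/2}\sum_{j\ge1}\frac{\|\Xi_j\|^2}{j!\,\sigma^{2j}}\le C'\big(D(s)^2\sigma^{-2}+s^2\sigma^{-2K-2}\big).$$
The Kullback–Leibler divergence of $N$ copies is at most $N\chi^2$. By Pinsker's inequality, the test requires $\sqrt{N\chi^2/2}\ge0.8$. ∎

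**Proof of Proposition 2.4.** Let $b=\sigma/(2n)$ and $z^*=b(1,-1,\dots,-1)\in\mathcal T_m$. Both vectors $b(1,\pm1,-1,\dots,-1)\in\mathcal T_n$ are expansions of $z^*$. Therefore
$$\delta^2(z^*,Y)-\|Y\|^2\le nb^2-2b\Big(Y_1+|Y_2|-\sum_{t\ge3}Y_t\Big).$$
The bracket has expectation at least $\sigma\sqrt{2/\pi}-n\|\theta\|_\infty>\sigma/2$. So the right side has expectation less than $-\sigma^2/(4n)$.

Now let $z$ have any length, with $\|z\|_\infty\le R=\sigma/(8n^2)$. Every $Y_t$ is aligned at least once, so
$$\delta^2(z,Y)-\|Y\|^2\ge-2R\sum_t|Y_t|.$$
Since $\mathbb E|Y_t|<\sigma$, this right side has expectation greater than $-\sigma^2/(4n)$. It does not depend on $z$. By the strong law of large numbers, almost surely for all large $N$, we have $F(z^*)<F(z)$ for all such $z$ simultaneously. Every sample mean $z$ then satisfies $\|z\|_\infty>R$, and hence $\delta(z,\theta)\ge R-\|\theta\|_\infty\ge\sigma/(16n^2)$. ∎

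**Proof of Theorem 2.6.** *Upper bound.* For $\theta'\in\mathcal B$ and $\sigma\ge1$, each Hermite estimate of degree at most $k$ has second moment $O(\sigma^{2k})$, uniformly in $\mu$. By Chebyshev's inequality, the minimizing pair of Definition 2.5 satisfies
$$\|\Gamma_k(\hat\theta,\hat\nu)-\Gamma_k(\theta',\mu)\|\le2\|\hat\Gamma_k-\Gamma_k(\theta',\mu)\|\le\frac{C\sigma^k}{\sqrt N}\tag{4}$$
with probability at least $0.9$. We have $\kappa\ge2$ and $m\le2^\kappa-1\le2^{\kappa+1}-2\kappa+1$. Apply Proposition A.6(2) with $k=\kappa$, and use $\delta(\hat\theta,\theta')\le\|\hat\theta-\theta'\|$.

*Lower bound.* Put $K=\kappa-1$, $a=\Delta\theta$, and $p=m-1$. Then $p\ge\max(2,2^K-1)>\lambda_K$, because neither the empty composition nor $(1,1)$ is Lyndon. Take the curve $a(s)$ of Lemma A.2. Let $\theta(s)$ have first element $\theta_1$ and increments $a(s)$.

Since $3^Kp\le m^2(m-1)\le n-1$, Corollary A.10 applies. Let $\mu_0$ be the point mass at the warp it provides. Then
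$$\Gamma_K(\theta(s),\mu_0)-\Gamma_K(\theta,\mu_0)=\Gamma_K(\theta,\nu_s)\tag{5}$$
for a signed measure $\nu_s$ on $\Phi$. The moment of degree zero shows that $\nu_s$ has total mass zero. The left side is $O(s)$, and $\nu\mapsto\Gamma_K(\theta,\nu)$ is a fixed linear map. We can therefore choose $\nu_s$ with $\|\nu_s\|_\infty\le Bs$ for a constant $B$.

Let $\mathbf 1$ be the counting measure on $\Phi$. For small $s>0$, both
$$\mu_s=(1-Bs|\Phi|)\,\mu_0+Bs\,\mathbf 1\qquad\text{and}\qquad\mu_s'=\mu_s+\nu_s$$
are warp laws. By (5),
$$D(s)=\|\Gamma_K(\theta(s),\mu_s-\mu_0)-\Gamma_K(\theta,\mu_s-\mu_0)\|=O(s^2).$$
If $\varepsilon\le c\sigma^{-K}$ with $c$ small enough, then $s=A\varepsilon$ satisfies $s^4\sigma^{-2}\le s^2\sigma^{-2K-2}$. Lemma A.14 gives the lower bound. ∎

**Proof of Theorem 2.7.** The first assertion follows from (4) and Proposition A.6(1).

For the second, put $K=k-1$ and write $\Delta\theta=uwv$ with $|u|=|v|=2^K-1$. The assumption on $m$ gives $|w|>\lambda_K$. Take the curve $w(s)$ of Lemma A.2. Let $\theta(s)$ have first element $\theta_1$ and increments $u\,w(s)\,v$.

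We have $K(K+3)\le2^{K+2}\le2m$ and $3^{K+1}\le m^2$. The number of slots required in Section A.4 is therefore
$$2T_K+mG=\big(K(K+3)+m\big)3^K(m-1)\le m^3(m-1)\le n-1.$$
Let $\mu$ be the uniform law on the admissible warps. Proposition A.13 and duality give
$$\Gamma_K(\theta(s),\mu)-\Gamma_K(\theta,\mu)=\Gamma_K(\theta,\nu_s),$$
where $\nu_s$ is a signed measure of mass zero supported on the admissible warps. As before, we may choose $\|\nu_s\|_\infty=O(s)$. Since $\mu$ charges every admissible warp, $\mu+\nu_s$ is a warp law for small $s$. Apply Lemma A.14 with $\mu_s=\mu$ and $\mu_s'=\mu+\nu_s$. Here $D(s)=0$, so $N^*(\varepsilon,\sigma)\ge c\,\sigma^{2k}/\varepsilon^2$. ∎
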